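\documentclass{article}
\usepackage{times,fullpage,booktabs,natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Pb}{\bar{\mathbf{P}}}
\DeclareMathOperator{\sm}{Softmax}
\DeclareMathOperator{\Diag}{Diag}

\title{The Sharp Low-Rank Threshold for Multi-head Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Representation Theorem of Bhojanapalli et al.\ says that one attention head of size $n$ can produce every positive stochastic matrix on $n$ linearly independent tokens, and that a smaller head may fail. We determine the head size that $h$ heads need for the same task, up to an absolute additive constant, for all $n$ and $h$. Let $\rho=(1-\sqrt{1-1/h})\,n$. With head size at least $\rho+95$, every positive stochastic matrix is exactly a linear combination of $h$ attention matrices. With head size below $\rho-1$, almost no stochastic matrix is even a limit of such combinations. The same bounds hold for gated mixtures of softmaxes. For the plain average of the heads, size $\rho+O(\sqrt{\lceil n/h\rceil\log n})$ suffices. Thus splitting a layer into heads lowers the total query width it needs, from about $n$ for one head to $0.586\,n$ for two heads and towards $n/2$ for many.
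\end{abstract}

\section{Introduction}

An attention head in a Transformer \citep{vaswani} turns a sequence of $n$ tokens into an $n\times n$ stochastic matrix. It projects the tokens to queries and keys of some dimension $d_p$, called the head size, and applies a softmax to their inner products. A layer with embedding size $d$ and $h$ heads usually takes $d_p=d/h$.

\citet{bhojanapalli} asked which stochastic matrices a head can produce on a given input. Their Theorem~1 shows that if the tokens are linearly independent and $d_p=d\ge n$, then every positive stochastic matrix occurs. They also give a counterexample with $d=1$ and $n=2$. They conclude that heads of size below $n$ suffer from a low-rank bottleneck, and they recommend the choice $d_p=n$.

That theorem concerns one head. Several heads can share the work of producing a matrix, and we ask how small they can then be. A natural plan gives each head $n/h$ entries of each column and uses the query to fit them. This plan needs head size at least about $n/h$. A count of parameters leaves room for almost a factor of two more, because the keys are free as well. However, a parameter count is only a necessary condition. In low-rank matrix completion, for instance, the worst data can need twice the rank of generic data \citep[Example 2.10]{bbs}.

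We show that for attention the parameter count is attained by every target, up to an additive constant. Table~\ref{tab} lists the resulting thresholds.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
number of heads $h$ & 1 & 2 & 4 & 8 & 16 & $h\to\infty$\\
\midrule
head size $\rho/n$ & 1 & 0.293 & 0.134 & 0.065 & 0.032 & $\sim 1/(2h)$\\
total width $h\rho/n$ & 1 & 0.586 & 0.536 & 0.517 & 0.508 & $1/2$\\
\bottomrule
\end{tabular}
\caption{Leading term of the head size that is necessary and sufficient to represent every positive $n\times n$ stochastic matrix with $h$ heads.}
\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We prove that the least head size at which linear combinations of $h$ heads represent every positive stochastic matrix is $(1-\sqrt{1-1/h})\,n+O(1)$, uniformly in $n$ and $h$ (Theorem~\ref{thm:main}). The assumptions on the input and the target are those of \citet{bhojanapalli}, and the representation is exact.
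\item We show that below this threshold the bottleneck affects every input and almost every target, and that it persists under limits.
\item We show that negative weights are not the source of the saving. Gated mixtures have the same threshold up to $O(1)$, and plain averages have the same leading term whenever $h=o(n/\log n)$ (Theorem~\ref{thm:pos}).
\end{itemize}

\subsection{Related Works}

\citet{yang} showed that a single softmax is limited by the rank of the log-probability matrix. This essentially settles the case $h=1$, for which we claim nothing new. They proposed gated mixtures of softmaxes to escape the rank constraint. Theorem~\ref{thm:pos} gives the size at which such mixtures become universal for square tables, when each component has its own keys. Signed combinations of attention matrices are used in talking-heads attention \citep{shazeer} and in the Differential Transformer \citep{ye}.

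\citet{raikova} is the closest work to ours. It describes the convex hull of heads of size one on a fixed input, and shows that this hull misses some stochastic matrices however many heads are used. It also notes that $n$ gated heads give any matrix in the limit. We treat all head sizes. We know of no earlier result that gives even the leading constant of the threshold for a fixed $h\ge2$.

\citet{likhosherstov} approximate sparse attention matrices with one head of logarithmic size. \citet{sanford} and \citet{zucchet} use neighborly polytopes to make a softmax select any small set of tokens. We use the polynomial form of that device for a few exceptional entries, but our targets are dense and arbitrary.

\citet{amsel} prove that low-rank heads can be very inefficient when one set of weights must work for a distribution of inputs. \citet{mahdavi} study memorization with trainable value matrices. Here, as in the Representation Theorem, the input is fixed and the attention matrix itself is the target.

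\citet{bbs} study matrix completion for generic data. Completing a matrix one row or column at a time is the idea behind their Corollary~4.5, and we use it too. Rank-one matrices with geometrically spaced entries, from which we build our masks, appear in their Example~2.10 and in \citet{raikova}. Our new ingredients are a tiling by bands that meets the parameter count, a sparse perturbation that makes arbitrary data on a band completable, and a way to assemble the heads exactly.

\section{Attention Architecture and Analysis}

Let $\X\in\R^{d\times n}$ hold the embeddings of $n\ge2$ tokens. In an attention matrix we number the rows (keys) $s=0,\dots,n-1$ and the columns (queries) $j=1,\dots,n$. Heads are numbered $i=0,\dots,h-1$. Softmax acts on columns, and stochastic means column stochastic. The operations $\exp$, $\log$ and $\circ$ (product) act entrywise. We use the inequality $\operatorname{rank}(A\circ B)\le\operatorname{rank}(A)\operatorname{rank}(B)$.

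\subsection{Single-Head Attention}

A head of size $d_p$ has projections $\W_K,\W_Q\in\R^{d_p\times d}$ and attention matrix
\begin{equation}\label{eq:head}
\sm\big[(\W_K\X)^T(\W_Q\X)/\sqrt{d_p}\big].
\end{equation}
The matrix in brackets has rank at most $d_p$. Conversely, suppose that $\X$ has full column rank, with left inverse $\X^\dagger$, and let $L=U^TV$ with $U,V\in\R^{d_p\times n}$. Following \citet{bhojanapalli}, take $\W_K=U\X^\dagger$ and $\W_Q=\sqrt{d_p}\,V\X^\dagger$. Then \eqref{eq:head} equals $\sm(L)$. So on such an input the attention matrices of size $d_p$ are exactly the matrices $\sm(L)$ with $\operatorname{rank}L\le d_p$.

Subtracting row $0$ of $L$ from every row does not change $\sm(L)$. With $L=\log\bP$, this shows that one head of size $n-1$ represents any positive stochastic matrix $\bP$.

\subsection{Multi-Head Attention}

A layer with attention matrices $\bP_0,\dots,\bP_{h-1}$ outputs $\sum_i\W_O^i\W_V^i\X\bP_i$. Suppose that the heads read a common value map $\W$ with scalar weights, so that $\W_O^i\W_V^i=c_i\W$. Then the output is $\W\X\sum_ic_i\bP_i$, and the layer acts as one head with attention matrix $\sum_ic_i\bP_i$. We study this matrix. Throughout, head size refers to queries and keys.

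Some restriction on the values is needed for the question to be about attention. A head of size one can have an invertible attention matrix, since $(e^{sj})_{s,j}$ is a Vandermonde matrix. An unrestricted value matrix could then produce any output on $\X$.

Define
\[
\rho=\Big(1-\sqrt{1-1/h}\Big)n,\qquad\text{so that}\qquad \rho(2n-\rho)=n^2/h .
\]

\begin{theorem}[Multi-Head Representation Theorem]\label{thm:main}
Let $n\ge2$ and $h\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $d_p\ge\rho+95$. For every $\X\in\R^{d\times n}$ of full column rank and every positive stochastic $n\times n$ matrix $\bP$, there are $h$ heads of size $d_p$ and real numbers $c_i$ such that
\[
\sum_{i=0}^{h-1}c_i\,\sm\big[(\W_K^i\X)^T(\W_Q^i\X)/\sqrt{d_p}\big]=\bP .
\]
\item[(b)] Suppose that $d_p<\rho-1$. For every $\X$, the stochastic matrices that are limits of such combinations have Lebesgue measure zero among all stochastic matrices. This remains true for the combinations $\sum_i\bP_i\Diag(c_{i1},\dots,c_{in})$, whose real weights may depend on the query.
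\end{enumerate}
\end{theorem}

For $h\ge2$ we have $h\rho=n/(1+\sqrt{1-1/h})\le(2-\sqrt2)n$. Hence, when $d\ge n$, the usual choice $d_p=d/h$ satisfies part (a) as soon as $d/h\ge230$. Each head may then be far smaller than $n$, while the combined attention matrix is unrestricted.

We prove part (b) next, and part (a) in Section~\ref{sec:bands}.

\subsection{Low-Rank Bottleneck}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $r=d_p$, so that $r<n-1$. After subtracting row $0$, a head is described by an $(n-1)\times n$ matrix of rank at most $r$. These matrices form an algebraic set of dimension $r(2n-1-r)$.

Column $j$ of a combination sums to $\sum_ic_{ij}$. If a sequence of combinations tends to a stochastic matrix, we may rescale its columns so that these sums equal one. This leaves $(h-1)n$ free weights. Since $n-r-\frac12>n\sqrt{1-1/h}+\frac12$, we have
\[
r(2n-1-r)+n=n^2-\big(n-r-\tfrac12\big)^2+\tfrac14<n^2/h .
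\]
The parameter set therefore has dimension $hr(2n-1-r)+(h-1)n<n^2-n$. The stochastic matrices have dimension $n^2-n$.

The map from parameters to combinations is definable in the real exponential field, which is o-minimal \citep{wilkie}. In an o-minimal structure, neither a definable map nor taking the closure increases the dimension of a definable set \citep[Chapter 4]{dries}. A definable set of less than full dimension is a finite union of cells that are not open, so it has measure zero.
\end{proof}

\section{Banded Multi-Head Attention}\label{sec:bands}

We cut the target into $h$ slanted cyclic bands. Each head fits the logarithm of one band by matrix completion, and a mask of constant rank suppresses its other entries. A fixed point argument then removes the remaining error.

If $h=1$ or $n<10$, part (a) holds with all heads equal to $\bP$. In this section we assume $h\ge2$ and $n\ge10$, and we set
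\[
k=\lceil\rho\rceil+1 .
\]
Since $0<\rho\le0.3n$, we have $2\le k\le n/2$. Also $k<\rho+2$.

\subsection{Normalization and Exactness}

We reserve row $0$ for normalization. Let $\Omega=\{1,\dots,n-1\}\times\{1,\dots,n\}$, and let $\Pb\in\R^\Omega$ be $\bP$ without row $0$.

\begin{lemma}\label{lem:sink}
Suppose that $\Pb=\sum_i\sigma_i\exp L_i$, where $\sigma_i=\pm1$ and $L_i\in\R^\Omega$ has rank at most $r$. Let $c_{ij}$ satisfy $\sum_ic_{ij}=1$ and $\sigma_ic_{ij}>\sum_s\exp L_i(s,j)$ for all $i,j$. Then $\bP=\sum_i\bP_i\Diag(c_{i1},\dots,c_{in})$ for some heads $\bP_i$ of size $r+1$.
\end{lemma}

\begin{proof}
Append to $L_i$ a row $0$ with entries $\log\big(\sigma_ic_{ij}-\sum_s\exp L_i(s,j)\big)$, and let $\bP_i$ be the softmax of the result. The normalizer of column $j$ is $\sigma_ic_{ij}$, so the combination agrees with $\bP$ on $\Omega$. Its columns sum to one, so it agrees in row $0$ too.
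\end{proof}

Call a nonnegative matrix $A\in\R^\Omega$ \emph{$r$-stable} if the following holds. On some neighborhood of $A$ among the matrices with the same support, there are continuous maps $L_\lambda$ into the matrices of rank at most $r$ such that $\exp L_\lambda(A')\to A'$ uniformly as $\lambda\to\infty$.

\begin{lemma}\label{lem:glue}
Let $D_z$ and finitely many matrices $A_i(z)$ depend continuously on $z\in\R^\Omega$ near $0$. Suppose that each $A_i(z)$ has a fixed support, that each $A_i(0)$ is $r$-stable, and that
\[
D_z+\sum_i\sigma_iA_i(z)=\Pb+z
\]
for fixed signs $\sigma_i$. Then there are an arbitrarily small $z$ and matrices $L_i$ of rank at most $r$ such that $D_z+\sum_i\sigma_i\exp L_i=\Pb$. Each $\exp L_i$ can be taken arbitrarily close to $A_i(0)$.
\end{lemma}

\begin{proof}
Fix a small closed cube centered at $0$. For large $\lambda$, the continuous map
\[
z\longmapsto\sum_i\sigma_i\big(A_i(z)-\exp L^i_\lambda(A_i(z))\big)
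\]
sends the cube into itself. By Brouwer's theorem it has a fixed point $z$. Take $L_i=L^i_\lambda(A_i(z))$.
\end{proof}

\subsection{Completing a Band}

Intervals of rows consist of integers. For $j\in\mathbb Z$ put $a_j=\lfloor j(n-k)/n\rfloor$. Then $a_0=0$, $a_{j+1}-a_j\in\{0,1\}$ and $a_{j+n}=a_j+n-k$. Let $S$ be the set of positions in an $n\times n$ matrix whose part in column $j$ is
\[
S_j=[a_{j-k},\,a_j+k)\pmod n .
\]
The function $f(x)=x(2n-x)/n$ satisfies $f\le n$, $f(\rho)=n/h$, and $f'\ge1$ on $[0,n/2]$. The length $k+a_j-a_{j-k}$ is $\lfloor f(k)\rfloor$ or $\lceil f(k)\rceil$. Hence
\begin{equation}\label{eq:len}
\lceil n/h\rceil\le k+a_j-a_{j-k}\le n .
\end{equation}

\paragraph{Ownership.}
We assign each position of $S$ to its row or to its column. Let $J_p=\{p,\dots,p+k-1\}\pmod n$. For $k\le s<n$, let $p(s)\in\{1,\dots,n\}$ be the index with $a_{p(s)-1}\le s-k<a_{p(s)}$.
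\begin{itemize}
\item Row $s\ge k$ owns its $k$ positions in the columns $J_{p(s)}$.
\item Column $j$ owns its $k$ positions in the rows $[a_{j-k},a_{j-k}+k)$ if $j\ge k$, and in the rows $[0,k)$ if $j<k$.
\end{itemize}
For $j\ge k$, the rows that own a position in column $j$ are those with $j-k<p(s)\le j$. They form $[a_{j-k}+k,a_j+k)$. For $j<k$ they are those with $p(s)\le j$ or $p(s)>n+j-k$. They form $[k,a_j+k)\cup[n+a_{j-k},n)$. So the owned positions are exactly those of $S$, and each has one owner.

\paragraph{The completion procedure.}
Given data $Y\in\R^S$, we seek $u_s,v_j\in\R^k$ with $u_s^Tv_j=Y(s,j)$ on $S$. Fix $u_0,\dots,u_{k-1}$ to be the standard basis. To \emph{place} any other vector means to solve the $k$ linear equations at the positions it owns. For $j=1,\dots,n$, place $v_j$, and then place the $u_s$ with $p(s)=j-k+1$ if there is one. Finally place the remaining row vectors. By the description above, the coefficients of each system are vectors that are already known.

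Call $Y$ \emph{regular} if all these systems are nonsingular. Regular data have three properties.
\begin{enumerate}
\item[(i)] They form an open set, on which the completion $(u_s^Tv_j)_{s,j}$ is a smooth function of $Y$ and has rank at most $k$.
\item[(ii)] A nonzero multiple of regular data is regular. Indeed, scaling $Y$ scales each $v_j$ and fixes each $u_s$.
\item[(iii)] If an affine line contains a regular point, all but finitely many of its points are regular. Indeed, along the line the successive determinants are rational functions, defined and nonzero at that point.
\end{enumerate}
Our data need not be regular, and only a sparse correction can be passed on to another head. The next lemma supplies one. Call a set of positions \emph{$m$-sparse} if it is the union of a set with at most $m$ positions per column and a set with at most one position per row.

\begin{lemma}\label{lem:Z}
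There is a regular $Z\in\R^S$ with $Z\le0$ whose support is $2$-sparse.
\end{lemma}

\begin{proof}
We run the procedure on the zero data and lower entries as we go.

\emph{A repair step.} Suppose that some initial part of the procedure has been carried out with nonsingular systems. Let $x_1,\dots,x_m$, with $m\le k$, be the vectors of distinct rows or of distinct columns that are already known. Assume that $x_1,\dots,x_{m-1}$ are independent and that $x_m$ is not one of $u_0,\dots,u_{k-1}$. We claim that all $m$ vectors can be made independent by lowering at most one entry and recomputing. The entry lies in the row or column of $x_m$, and the change can be arbitrarily small.

Suppose that the vectors are dependent. Extend $x_1,\dots,x_{m-1}$ by constant vectors to $k-1$ independent vectors. Let $\Delta$ be their determinant together with $x_m$, viewed as a function of all the placed vectors. At present $\Delta=0$.

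Let $\Phi$ send the placed vectors to the inner products at the positions they own. Let $\Psi$ send data at these positions to the vectors computed by the procedure. Near the present point both maps are smooth, and $\Psi\Phi$ is the identity because the systems have unique solutions. Moving $x_m$ alone in a suitable direction changes $\Delta$ with nonzero derivative. This motion changes only those coordinates of $\Phi$ that lie in the row or column of $x_m$. By the chain rule, $\Delta(\Psi(\cdot))$ has a nonzero partial derivative in one of these coordinates. Lowering it slightly makes $\Delta\ne0$, which proves the claim.

\emph{The order of repairs.} We take each repair small enough to preserve all independences obtained earlier. After placing $v_j$, repair the list $v_{\max(1,j-k+1)},\dots,v_j$. After placing $u_s$ within the loop over $j$, repair $u_{s-k+1},\dots,u_s$. After the loop, for $q=1,\dots,k-1$ in turn, repair
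\[
v_{n-k+q+1},\dots,v_n,\,v_1,\dots,v_q .
\]
In each case the vectors before the last belong to a list already known to be independent, so the repair step applies. Every set of rows used by a column, and every set $J_p$, is independent by the time it is needed. The final data $Z$ are therefore regular. Each row is the last member of at most one repaired list, and each column of at most two.
\end{proof}

\paragraph{The bands.}
Let $o_i=\lfloor in/h\rfloor$ for $0\le i\le h$, and define
\[
B_i=\big\{(s,j)\in\Omega:\ s\in[a_{j-k}+o_i,\ a_{j-k}+o_{i+1})\pmod n\big\},\qquad 0\le i<h .
\]
These sets partition $\Omega$. Some may be empty, which does no harm. By \eqref{eq:len}, $B_i$ lies in the copy of $S$ shifted cyclically by $o_i$ rows. Call data on $B_i$ regular if they extend to regular data on that copy.

Let $Z_i$ be the shifted $Z$ restricted to $B_i$, and let $F_i\subseteq B_i$ be its support. Then $F_i$ is $2$-sparse and $Z_i<0$ on $F_i$. We will use the following facts.
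\begin{enumerate}
\item[(R1)] Regular data on $B_i$ form an open set. Near each of its points there is a smooth completion map $C$ into the matrices in $\R^\Omega$ of rank at most $k$.
\item[(R2)] For every bounded set of data $Y$ on $B_i$, all $Y+TZ_i$ are regular once $T$ is large enough.
\item[(R3)] For every $Y$ on $B_i$, the data $Y+tZ_i$ are regular for all but finitely many $t\in\R$.
\end{enumerate}
For (R1), hold the added entries of the extension fixed and use (i). For (R2), extend $Y$ by zero. Then $Z+Y/T$ is regular by (i), so $Y+TZ$ is regular by (ii). Property (iii) now gives (R3).

\subsection{One Head per Band}

The completion is uncontrolled outside its band. We now drive those entries to $-\infty$, or to $+\infty$ on one chosen band, while prescribing a sparse set of them.

\begin{lemma}\label{lem:mask}
Let $m\ge1$, and let $E\subseteq\Omega\setminus B_i$ be $m$-sparse. Let $O$ be empty or a band $B_{i'}$ with $i'\neq i$. Let $Y$ be real data on $B_i\cup E$ that are regular on $B_i$. On a compact neighborhood of $Y$ there are, for all large $\lambda$, continuous maps $L_\lambda$ into the matrices of rank at most $k+28m+36$ such that
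\[
L_\lambda(Y')=Y'\ \text{ on }B_i\cup E,\qquad
L_\lambda(Y')\to+\infty\ \text{ on }O\setminus E,\qquad
L_\lambda(Y')\to-\infty\ \text{ elsewhere}.
\]
The limits are uniform in $Y'$.
\end{lemma}

\begin{proof}
\emph{A mask of rank four.} In column $j$, let $\hat s$ be the representative of $s$ modulo $n$ in $[o_i,o_i+n)$ if $j\ge k$, and in $[o_i-k,o_i+n-k)$ if $j<k$. The interval $[a_{j-k}+o_i,a_{j-k}+o_{i+1})$ lies in this range. For $j\ge k$ this follows from \eqref{eq:len}, $a_{j-k}\ge0$ and $a_j+k\le n$. For $j<k$ it follows from $-k<a_{j-k}<0$ and $\lceil n/h\rceil\le n-k$. Put
\[
M_\lambda(s,j)=\lambda^{\,a_{j-k}+o_i-1/2-\hat s}+\lambda^{\,\hat s-a_{j-k}-o_{i+1}+1/2}.
\]
For $\lambda\ge1$ we have $0<M_\lambda\le2\lambda^{-1/2}$ on $B_i$ and $M_\lambda\ge\lambda^{1/2}$ on $\Omega\setminus B_i$. The matrix has rank at most two on each of the two groups of columns, so $\operatorname{rank}M_\lambda\le4$.

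\emph{The sparse entries.} Write $E$ as a disjoint union $E^{\rm col}\cup E^{\rm row}$, with at most $m$ positions per column in the first set and at most one per row in the second. In each column, $O$ is an interval or the complement of an interval. So there is a polynomial $g_j$ of degree at most two with $g_j(s)<0$ for $(s,j)\in O$ and $g_j(s)>0$ for $(s,j)\in\Omega\setminus O$. Define
\[
G(s,j)=g_j(s)\prod_{s':\,(s',j)\in E^{\rm col}}(s-s')^2,\qquad
H(s,j)=\prod_{j':\,(s,j')\in E^{\rm row}}(j-j')^2 .
\]
Given $y\in\R^E$, let column $j$ of $R$ be the Lagrange polynomial in $s$ that interpolates $y$ at the positions of $E^{\rm col}$ in that column. It has degree less than $m$, and we take it to be zero if there are no such positions. If $(s,j)\in E^{\rm row}$, let $\theta_s=(y(s,j)-R(s,j))/G(s,j)$. In the other rows let $\theta_s=0$. Set
\[
Q(y)(s,j)=R(s,j)+G(s,j)\big(\theta_s-H(s,j)\big).
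\]
Then $Q(y)$ is affine in $y$ and equals $y$ on $E$. The matrix $Q(0)=-G\circ H$ is positive on $O\setminus E$ and negative outside $O\cup E$. The columns of $G$ have degree at most $2m+2$ in $s$, and the rows of $\theta_s-H(s,j)$ have degree at most two in $j$. Hence
\[
\operatorname{rank}Q(y)\le m+3(2m+3)=7m+9 .
\]

\emph{The logits.} With $C$ from (R1), consider
\[
L=C\big((Y'-M_\lambda\circ Q(y))|_{B_i}\big)+M_\lambda\circ Q(y).
\]
This is defined for $Y'$ near $Y$, $\|y\|_\infty\le1$ and large $\lambda$. It has rank at most $k+4(7m+9)$ and equals $Y'$ on $B_i$. It equals $Y'$ on $E$ exactly when
\[
y=\frac{Y'-C\big((Y'-M_\lambda\circ Q(y))|_{B_i}\big)}{M_\lambda}\qquad\text{entrywise on }E .
\]
The map $C$ is bounded and Lipschitz near $Y|_{B_i}$. So the right side is $O(\lambda^{-1/2})$ and has Lipschitz constant $O(\lambda^{-1})$ in $y$, uniformly in $Y'$. For large $\lambda$ it is a contraction of the unit cube. Its fixed point is continuous in $Y'$ and tends to zero uniformly. Use this $y$ to define $L_\lambda(Y')$. Outside $B_i\cup E$, the first term of $L$ stays bounded, $M_\lambda\to\infty$ and $Q(y)\to Q(0)$. This gives the stated limits.
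\end{proof}

Taking $O=\emptyset$ gives the following consequence.
\begin{enumerate}
\item[(R4)] Let $A\ge0$ be positive on $B_i$, with $\log A$ regular there. If the rest of its support is $m$-sparse, then $A$ is $(k+28m+36)$-stable.
\end{enumerate}

\subsection{Assembling the Heads}

Lemma~\ref{lem:sink} lets us choose weights that do not depend on the query as soon as both signs occur. We therefore give head $0$ a negative sign. It must still fit a full band, or the parameter count would not be met. We arrange this by letting head $1$ overshoot the target on $B_0$, so that head $0$ subtracts the excess.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\textbf{Step 1: the positive heads.} By (R3), choose $t_1,\dots,t_{h-2}>0$ and $t_{h-1}<0$ such that $\log\Pb+t_iZ_i$ is regular on $B_i$ for $1\le i\le h-1$. Define nonnegative matrices $A_1,\dots,A_{h-1}$ and $N$ by
\begin{align*}
A_i&=\Pb\circ\exp(t_iZ_i)&&\text{on }B_i, &&1\le i\le h-1,\\
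A_{i+1}&=\Pb-A_i&&\text{on }F_i, &&1\le i\le h-2,\\
N&=A_{h-1}-\Pb&&\text{on }F_{h-1},\\
A_1&=\Pb&&\text{on }F_0,
\end{align*}
with all other entries zero. The signs of the $t_i$ make all the listed entries positive. So $A_i$ has support $B_i\cup F_{i-1}$ and $N$ has support $F_{h-1}$. Moreover,
\begin{equation}\label{eq:off}
\sum_{i\ge1}A_i-N=\Pb\qquad\text{on }\Omega\setminus B_0 .
\end{equation}
By (R1), fix $\eta>0$ such that, for each $i\ge2$, changing the entries of $A_i$ on $B_i$ by at most $\eta$ leaves them positive with regular logarithm.

\textbf{Step 2: the overshoot.} Apply Lemma~\ref{lem:mask} to $\log A_1$, with $i=1$, $E=F_0$, $m=2$ and $O=B_0$. Fix one large $\lambda$ and exponentiate. This gives a continuous positive matrix $D(\xi)$, defined for $\xi$ in a small closed cube of matrices supported on $B_1\cup F_0$. It satisfies $\operatorname{rank}\log D(\xi)\le k+92$ and
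\[
D(\xi)=A_1+\xi\ \text{ on }B_1\cup F_0,\qquad
D(\xi)\ge2\ \text{ on }B_0\setminus F_0,\qquad
D(\xi)\le\eta\ \text{ elsewhere}.
\]

\textbf{Step 3: regular data for the negative head.} Let $\xi_T$ equal $\exp(TZ_0)$ on $F_0$ and zero elsewhere. Then $\xi_T\to0$ as $T\to\infty$. Consider the data $\log(D(\xi_T)-\Pb)$ on $B_0$. On $F_0$ they equal $TZ_0$. On $B_0\setminus F_0$ they are bounded independently of $T$, because $D$ is bounded on its cube and $D-\Pb\ge1$ there. By (R2) they are regular for large $T$. Fix such a $T$, with $\xi_T$ in the interior of the cube.

\textbf{Step 4: exactness.} For small $z\in\R^\Omega$, put
\begin{align*}
D_z&=D(\xi_T+z\circ\mathbf 1_{B_1}),\\
A_0(z)&=N+(D_z-\Pb-z)\circ\mathbf 1_{B_0},\\
A_i(z)&=A_i+(z-D_z)\circ\mathbf 1_{B_i},\qquad 2\le i\le h-1 .
\end{align*}
We claim that
\[
D_z-A_0(z)+\sum_{i\ge2}A_i(z)=\Pb+z .
\]
On $B_0$ this holds because $N$ and the $A_i$ with $i\ge2$ vanish there. On $B_1$ it follows from \eqref{eq:off} and $D_z=A_1+z$. On the other bands it follows from \eqref{eq:off} and $A_1=0$.

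For $i\ne1$, the matrix $A_i(z)$ is nonnegative with the fixed support $B_i\cup F_{i-1}$, where indices are taken modulo $h$. Its logarithm at $z=0$ is regular on $B_i$, by Step 3 for $i=0$ and by the choice of $\eta$ for $i\ge2$. By (R4), $A_i(0)$ is $(k+92)$-stable. Apply Lemma~\ref{lem:glue} and set $L_1=\log D_z$. We obtain
\[
\Pb=-\exp L_0+\sum_{i\ge1}\exp L_i,\qquad \operatorname{rank}L_i\le k+92 .
\]
Finally take $c_i=\Gamma$ for $i\ge1$ and $c_0=1-(h-1)\Gamma$. For large $\Gamma$, Lemma~\ref{lem:sink} applies and gives heads of size $k+93<\rho+95$.
\end{proof}

\section{Nonnegative Multi-Head Attention}

The construction above relies on cancellation between heads. We now consider two models that forbid it. A \emph{gated mixture}, as in \citet{yang}, is a combination $\sum_i\bP_i\Diag(c_{i1},\dots,c_{in})$ with $(c_{ij})=\sm(\W_G\X)$ for some $\W_G\in\R^{h\times d}$. The \emph{plain average} is $\frac1h\sum_i\bP_i$, whose only parameters are the query and key projections.

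\begin{theorem}\label{thm:pos}
Let $n\ge2$ and $h\ge1$. Let $\X$ have full column rank, and let $\bP$ be positive and stochastic.
\begin{enumerate}
\item[(a)] If $d_p\ge\rho+95$, then $\bP$ is a gated mixture of $h$ heads of size $d_p$.
\item[(b)] If $d_p\ge\min\big\{\rho+650\sqrt{\lceil n/h\rceil\log n},\ \ 2\lceil n/h\rceil+4\big\}$, then $\bP$ is the plain average of $h$ heads of size $d_p$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Theorem~\ref{thm:main}(b) covers both models, so the threshold for gated mixtures is $\rho+O(1)$. Since $\rho\ge n/(2h)$, the threshold for plain averages is $(1+o(1))\rho$ whenever $h=o(n/\log n)$.

The second bound in (b) is the better one at practical lengths. For $n=128$ and $h=8,16,32$ it gives head sizes $36$, $20$ and $12$. The models with $d=1024$ in Table~1 of \citet{bhojanapalli} have head sizes $128$, $64$ and $32$. Thus, on any one input of length $128$ and full column rank, all three architectures can produce every positive averaged attention matrix.

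\section{Conclusion}

We located the low-rank bottleneck of $h$ heads at head size $(1-\sqrt{1-1/h})\,n$, up to an absolute constant. Above it every positive target is represented exactly, and below it almost none is even a limit. Like the Representation Theorem, these results let the weights depend on the input and the target. Our weights can be very large, and we make no claim about training or about several inputs at once. We have not optimized the constants. We leave open whether the threshold for plain averages is also $\rho+O(1)$.

\begin{thebibliography}{99}

\bibitem[Amsel et~al.(2024)]{amsel}
N.~Amsel, G.~Yehudai, and J.~Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

\bibitem[Bernstein et~al.(2018)]{bbs}
D.~I. Bernstein, G.~Blekherman, and R.~Sinn. Typical and generic ranks in matrix completion. arXiv:1802.09513, 2018.

\bibitem[Bhojanapalli et~al.(2020)]{bhojanapalli}
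S.~Bhojanapalli, C.~Yun, A.~S. Rawat, S.~J. Reddi, and S.~Kumar. Low-rank bottleneck in multi-head attention models. arXiv:2002.07028, 2020.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Likhosherstov et~al.(2023)]{likhosherstov}
V.~Likhosherstov, K.~Choromanski, and A.~Weller. On the expressive flexibility of self-attention matrices. In \emph{AAAI}, 2023.

\bibitem[Mahdavi et~al.(2024)]{mahdavi}
S.~Mahdavi, R.~Liao, and C.~Thrampoulidis. Memorization capacity of multi-head attention in transformers. In \emph{ICLR}, 2024.

\bibitem[Raikova(2026)]{raikova}
E.~Raikova. The convex hull of scalar softmax attention. arXiv:2612.41648, 2026.

\bibitem[Sanford et~al.(2023)]{sanford}
C.~Sanford, D.~Hsu, and M.~Telgarsky. Representational strengths and limitations of transformers. arXiv:2306.02896, 2023.

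\bibitem[Shazeer et~al.(2020)]{shazeer}
N.~Shazeer, Z.~Lan, Y.~Cheng, N.~Ding, and L.~Hou. Talking-heads attention. arXiv:2003.02436, 2020.

\bibitem[van den Dries(1998)]{dries}
L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani et~al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Walker(1977)]{walker}
A.~J. Walker. An efficient method for generating discrete random variables with general distributions. \emph{ACM Trans. Math. Software}, 3:253--256, 1977.

\bibitem[Wilkie(1996)]{wilkie}
A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.

\bibitem[Yang et~al.(2018)]{yang}
Z.~Yang, Z.~Dai, R.~Salakhutdinov, and W.~W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. In \emph{ICLR}, 2018.

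\bibitem[Ye et~al.(2024)]{ye}
T.~Ye et~al. Differential Transformer. arXiv:2410.05258, 2024.

\bibitem[Zucchet et~al.(2026)]{zucchet}
N.~Zucchet, H.~D. Lee, and S.~Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Sequence length, embedding size & $n$, $d$\\
Number of heads, head size & $h$, $d_p$\\
Threshold & $\rho=(1-\sqrt{1-1/h})\,n$\\
Completion rank & $k=\lceil\rho\rceil+1$\\
Positions outside row $0$, target on them & $\Omega$, $\Pb$\\
Band of head $i$ & $B_i$\\
Sparse perturbation on $B_i$, its support & $Z_i$, $F_i$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

The \emph{mass} of a nonnegative vector is the sum of its entries. The first lemma converts a decomposition along the bands into low-rank logits.

\begin{lemma}\label{lem:realize}
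Let $n\ge10$ and $h\ge2$. Suppose that $\Pb=\sum_iA_i$, where $A_i\ge0$ is positive on $B_i$ and has at most $b$ other positive entries per column. Then $\Pb=\sum_i\exp L_i$, where $\operatorname{rank}L_i\le k+28b+92$ and $\exp L_i$ is arbitrarily close to $A_i$.
\end{lemma}

\begin{proof}
By (R3), choose a small $t>0$ such that $\log A_i+tZ_i$ is regular on $B_i$ for all $i$. For each $i$, multiply $A_i$ by $\exp(tZ_i)$ on $B_i$, and add the removed amounts to $A_{i+1}$ at the same positions, with indices modulo $h$. These positions lie in $F_i$, which is disjoint from $B_{i+1}$.

The new matrices $A_i'$ are close to the $A_i$ and still sum to $\Pb$. Each satisfies (R4) with $m=b+2$. Apply Lemma~\ref{lem:glue} with $D_z=0$, all signs positive, and $A_i(z)=A_i'+z\circ\mathbf 1_{B_i}$.
\end{proof}

The second lemma is a version of the alias method of \citet{walker}.

\begin{lemma}\label{lem:alias}
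Let $q\ge1$ be an integer. A nonnegative vector with at most $qh+1$ nonzero entries is a sum of $h$ nonnegative vectors of equal mass, each with at most $q+1$ nonzero entries.
\end{lemma}

\begin{proof}
We use induction on $h$, the case $h=1$ being clear. Pad with zeros and sort the entries as $x_1\le\dots\le x_{qh+1}$. Let their sum be $h\mu$. The $q$ smallest sum to at most $\mu$, and the $q+1$ largest sum to at least $\mu$.

Take the least $l$ with $x_l+\dots+x_{l+q}\ge\mu$. Then $x_l+\dots+x_{l+q-1}\le\mu$, by the previous remark if $l=1$ and by minimality otherwise. Form one vector of mass $\mu$ from these $q$ entries and a part of $x_{l+q}$. At most $q(h-1)+1$ nonzero entries remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Write $w=\lceil n/h\rceil$. We treat the three bounds in turn. For the two that involve $\rho$ we may assume $n\ge10$ and $h\ge2$, since otherwise all heads can be taken equal to $\bP$.

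\paragraph{Case 1: gated mixtures.}
Apply Lemma~\ref{lem:realize} with $A_i=\Pb\circ\mathbf 1_{B_i}$ and $b=0$. Put
\[
c_{ij}=\bP(0,j)/h+\sum_s\exp L_i(s,j).
\]
These weights are positive and sum to one over $i$. Lemma~\ref{lem:sink} gives heads of size $k+93<\rho+95$. The gate $\W_G=(\log c_{ij})_{i,j}\,\X^\dagger$ produces the weights.

\paragraph{Case 2: averages with $d_p\ge2w+4$.}
Apply Lemma~\ref{lem:alias} with $q=w$ to each column of $\Pb$. This gives $\Pb=\sum_iA_i$, where every column of $A_i$ has mass less than $1/h$ and at most $w+1$ nonzero entries.

Each $A_i$ is $(2w+3)$-stable. To see this, let $A'\ge0$ have the same support as $A_i$. Let $R_j$ be the Lagrange polynomial that interpolates $\log A'$ on the support of column $j$, and take
\[
L_\lambda(A')(s,j)=R_j(s)-\lambda\prod_{s':\,A_i(s',j)>0}(s-s')^2 .
\]
The columns have degree at most $2w+2$ in $s$, and $\exp L_\lambda(A')\to A'$ locally uniformly.

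Assign each position of $\Omega$ to one $i$ for which $A_i$ is positive there. Let $A_i(z)$ be $A_i$ plus the entries of $z$ assigned to $i$. Lemma~\ref{lem:glue} gives $\Pb=\sum_i\exp L_i$, with all column masses still less than $1/h$. Lemma~\ref{lem:sink} with $c_{ij}=1/h$ gives heads of size $2w+4$.

\paragraph{Case 3: averages with $d_p\ge\rho+650\sqrt{w\log n}$.}
Put $t=\sqrt{2w\log n}$ and $q=\lceil4+2t\rceil$. If $qh\ge n$, then $w\le q$, so $2w+4\le14+4t\le d_p$ and Case 2 applies. Assume from now on that $qh\le n-1$.

Let $\pi$ be a column of $\Pb$, with mass $\mu<1$. Call its $qh$ largest entries heavy, breaking ties arbitrarily, and let $\tau$ be the smallest heavy entry. Put $\ell_s=\tau/2$ for heavy $s$ and $\ell_s=\pi_s$ otherwise. Then $0<\ell_s\le\tau$. Let $\Lambda$ be the mass of $\ell$. The remainder $\pi-\ell$ is supported on the heavy entries, and
\[
\delta:=(\mu-\Lambda)/h\ge q\tau/2\ge(2+t)\tau .
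\]

We first balance $\ell$ across the bands. Permuting rows preserves the rank of the logits, so we may reorder the rows of $\Pb$. Choose the order uniformly at random. Let $\Lambda_i$ be the mass of $\ell$ on the part of the column that lies in $B_i$. It is a sum of at most $w$ samples without replacement from $n-1$ numbers in $[0,\tau]$. The sample size is within $2$ of $(n-1)/h$, so $|\mathbb E\Lambda_i-\Lambda/h|\le2\tau$. Hoeffding's inequality for sampling without replacement \citep[Theorems 2 and 4]{hoeffding} gives
\[
\Pr\big(|\Lambda_i-\mathbb E\Lambda_i|\ge t\tau\big)\le2e^{-2t^2/w}=2n^{-4}.
\]
There are at most $n^2$ pairs of a column and a band. So some order satisfies $|\Lambda_i-\Lambda/h|\le\delta$ for all of them. Fix this order.

We now use the heavy entries to equalize the masses. The deficits $\delta_i=\mu/h-\Lambda_i$ lie in $[0,2\delta]$ and sum to $h\delta$. By Lemma~\ref{lem:alias}, write $\pi-\ell$ as a sum of $h$ vectors of mass $\delta$, each with at most $q+1$ nonzero entries. Represent these vectors by consecutive real intervals of length $\delta$. Cut their union into consecutive segments of lengths $\delta_0,\dots,\delta_{h-1}$. Give head $i$ the fraction of each vector that its segment covers. A segment overlaps at most three intervals in positive length, so head $i$ receives at most $3(q+1)$ entries. Give it also the part of $\ell$ in $B_i$.

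Doing this in every column yields a decomposition as in Lemma~\ref{lem:realize}, with $b=3(q+1)\le18+6t$. Every column of every $A_i$ has mass less than $1/h$, and the same holds for $\exp L_i$ if it is close enough to $A_i$. Lemma~\ref{lem:sink} with $c_{ij}=1/h$ gives heads of size
\[
k+28b+93\le\rho+599+168t\le\rho+650\sqrt{w\log n}.
\]
The last step uses $168\sqrt2<238$ and $\sqrt{w\log n}\ge\sqrt{\log10}>3/2$.
\end{proof}

\end{document}
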